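\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsfonts,latexsym}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newenvironment{Proofc}[1]{\smallskip\par\noindent\textsc{#1}\quad}%
  {\hfill$\Box$\bigskip\par}
\newenvironment{Proof}{\begin{Proofc}{Proof}}{\end{Proofc}}

\newcommand{\G}{\Gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\pd}{\partial}
\newcommand{\Tm}{T_{max}}

\begin{document}
\title{A comparison proof for the meeting problem on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \cite{ccm}, Camilli, Carlini and Marchi proved that the meeting problem of Gu\'eant, Lasry and Lions has an equilibrium starting time on a finite connected network with one exit, unit diffusion and Kirchhoff conditions. We give a shorter proof, based on the weak comparison principle, an eigenfunction expansion and the intermediate value theorem. It uses neither Schauder nor $L^q$ estimates. It applies to every continuous initial density vanishing at the exit and to every cost which is jointly continuous in the arrival time and the starting time.
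\end{abstract}
\begin{description}
\item[{\bf MSC 2020}:] 91A16, 35R02, 35B51, 49N80.
\item[{\bf Keywords}:] networks, mean field games, quorum rule, comparison principle.
\end{description}

\section{Introduction}
People who walk through the corridors of a building to attend a meeting choose their pace according to the time at which they expect it to start. If the meeting waits for a quorum, this time depends in turn on their choices. Gu\'eant, Lasry and Lions \cite{gll} used this situation to illustrate the theory of Mean Field Games (MFG) \cite{ll}, and they proved on a half-line that some expectation is self-fulfilling.

Camilli, Carlini and Marchi extended this result to networks \cite[Theorems 4.1 and 4.2]{ccm}. Following \cite{gll}, they apply Brouwer's theorem to the map $\Psi$ which sends the expected starting time to the actual one. To prove that $\Psi$ is continuous, they bound the variation of the exit flux by means of Schauder theory on networks \cite{vb}, local Schauder and $L^q$ estimates, and a trace theorem \cite{lsu}. They also bound the flux from below, by a barrier or by Hopf's lemma according to the behavior of the initial density at the exit. We know of no other proof on networks; the later works \cite{cm,adlt} concern games coupled through the running cost.

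Our purpose is to show that these estimates can be avoided. Let $F_T(s)$ be the mass which has arrived by time $s$ when the agents expect the meeting to start at $T$. Two applications of the comparison principle show that
\begin{center}
\emph{if the cost changes by at most $\delta$, then $F_T$ changes by a factor at most $e^{2\delta}$.}
\end{center}
Hence $T\mapsto F_T(T)$ is continuous, and the intermediate value theorem gives the equilibrium. This argument proves both theorems of \cite{ccm} at once. It requires only a jointly continuous cost and a continuous initial density vanishing at the exit. The linear facts that we need are proved below from the spectral theorem and the heat kernel of the half-line.

Several ingredients come from earlier work. The reduction to two heat equations is that of \cite{gll,g,ccm}, and order properties of such systems are exploited in \cite{g}. The fact that a larger cost gives a smaller solution of the forward equation appears in the proof of the uniqueness result \cite[Proposition 4.1]{ccm}. Here we combine it with homogeneity to obtain stability, following a principle familiar from Crandall and Tartar \cite{ct} and from the theory of Thompson's metric \cite{ln}. Swiecicki, Gobron and Ullmo \cite[Section V]{sgu} computed $F_T(T)$ on a half-line for piecewise linear costs. They remarked that its continuity offers another route to existence for explicitly solvable models. The comparison argument lets us take that route without a formula for $F_T$.

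Section \ref{S2} recalls the model. Section \ref{S3} contains the linear theory, with two constructions deferred to the Appendix. Section \ref{S4} proves the existence of the mean field and, as a complement, the uniqueness of the fixed point of $\Psi$ for monotone lateness and waiting costs.

\vskip 8pt
\textbf{Notations:}
We keep the notations of \cite{ccm}. The network $\G$ is connected and has finitely many vertices $v_i$ and arcs $e_j$. Each arc joins two distinct vertices and is identified with an interval $[0,l_j]$; derivatives and integrals refer to these coordinates. We write $\pd_j$, or simply $\pd_x$, for the derivative along $e_j$, and $Inc_i$ for the set of indices of the arcs incident to $v_i$. For $j\in Inc_i$, we set $a_{ij}=1$ if $v_i$ is the endpoint $0$ of $e_j$, and $a_{ij}=-1$ if it is the endpoint $l_j$.

The exit $v_0$ is the only vertex of degree one, and it is the endpoint $0$ of the arc $e_0$. The other vertices form the set $\G_T$ of transition vertices, where we put
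\[
\mathcal{K}f(v_i):=\sum_{j\in Inc_i}a_{ij}\pd_jf(v_i).
\]
Finally, $C_0(\G)$ is the space of continuous functions on $\G$ which vanish at $v_0$.

\section{The model problem}\label{S2}
The meeting is held at $v_0$. It is scheduled at time $t_0\ge0$, it cannot start after $\Tm>t_0$, and its quorum is $\theta>0$. The agents have initial density $m_0$. If the meeting starts at $T$, an agent who arrives at time $s$ pays $c_T(s)$. Our standing assumptions are
\begin{equation}\label{hyp}
\begin{array}{l}
m_0\in C_0(\G),\qquad m_0\ge0,\qquad m_0\not\equiv0,\\[4pt]
T\mapsto c_T\ \text{ is continuous from $[t_0,\Tm]$ to $C([0,\Tm])$.}
\end{array}
\end{equation}
The model cost is
\begin{equation}\label{cost}
c_T(s)=c_1(s-t_0)+c_2(s-T)+c_3(T-s),
\end{equation}
where $c_1,c_2,c_3$ are continuous and vanish on $(-\infty,0]$. The first two terms penalize lateness and the third penalizes waiting.

With a function $c\in C([0,\Tm])$ we associate the system
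\begin{equation}\label{sys}
\left\{\begin{array}{ll}
-\pd_t\phi-\pd_x^2\phi=0,\quad \pd_t\psi-\pd_x^2\psi=0 &\text{in }\G\times(0,\Tm)\\[4pt]
\mathcal{K}\phi=\mathcal{K}\psi=0&\text{on }\G_T\times(0,\Tm)\\[4pt]
\phi(\cdot,\Tm)=e^{c(\Tm)},\quad \psi(\cdot,0)=m_0/\phi(\cdot,0)\quad&\text{in }\G\\[4pt]
\phi(v_0,\cdot)=e^{c},\quad \psi(v_0,\cdot)=0&\text{in }[0,\Tm].
\end{array}\right.
\end{equation}
We denote its solution, given by Theorem \ref{wellposed}, by $(\phi_c,\psi_c)$, and we set
\begin{equation}\label{F}
q_c(t):=\pd_x\psi_c(v_0,t),\qquad F_c(s):=\int_0^se^{c(t)}q_c(t)\,dt,\qquad F_T:=F_{c_T}.
\end{equation}
The function $F_T$ is the cumulative distribution of the arrival times. It is continuous and strictly increasing by Lemma \ref{key}. The quorum rule defines the map
\begin{equation}\label{Psi}
\Psi(T):=\min\big\{\Tm,\,\max\{t_0,F_T^{-1}(\theta)\}\big\},\qquad T\in[t_0,\Tm],
\end{equation}
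where $F_T^{-1}(\theta):=+\infty$ if $F_T(\Tm)<\theta$. This is the map of \cite[(4.1)]{ccm}, and a mean field is a fixed point of $\Psi$.

We recall the link with the game. For a constant $\kappa\ne0$, consider the MFG system
\begin{equation}\label{MFG}
\left\{\begin{array}{ll}
\pd_tu+\pd_x^2u+\kappa|\pd_xu|^2=0&\text{in }\G\times(0,\Tm)\\[4pt]
\pd_tm-\pd_x^2m+2\kappa\,\pd_x(m\,\pd_xu)=0&\text{in }\G\times(0,\Tm)\\[4pt]
\mathcal{K}u=0,\quad \mathcal{K}m-2\kappa\,m\,\mathcal{K}u=0&\text{on }\G_T\times(0,\Tm)\\[4pt]
u(\cdot,\Tm)=c_T(\Tm),\quad m(\cdot,0)=m_0\quad&\text{in }\G\\[4pt]
u(v_0,\cdot)=c_T,\quad m(v_0,\cdot)=0&\text{in }[0,\Tm].
\end{array}\right.
\end{equation}
The functions $\phi=e^{\kappa u}$ and $\psi=me^{-\kappa u}$ satisfy
\begin{align*}
\pd_t\phi+\pd_x^2\phi&=\kappa\phi\,(\pd_tu+\pd_x^2u+\kappa|\pd_xu|^2),\\
\phi\,\pd_x\psi-\psi\,\pd_x\phi&=\pd_xm-2\kappa\,m\,\pd_xu.
\end{align*}
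Therefore \eqref{MFG} is equivalent to \eqref{sys} with $c=\kappa c_T$, and the exit flux $\pd_xm(v_0,\cdot)$ equals $e^cq_c$.

\begin{Remark}
In \cite{ccm}, the MFG system is written with $\kappa=1/2$, while the heat system and the map $\Psi$ correspond to $\kappa=1$. Minimizing the expected cost, with running cost $a^2/2$ for the speed $a$, leads to $\kappa=-1/2$, as in \cite{sgu}. Since \eqref{hyp} is preserved when $c_T$ is replaced by $\kappa c_T$, our existence result covers all three choices.
\end{Remark}

\section{The heat equation on a network}\label{S3}
This section concerns the linear problem
\begin{equation}\label{heat}
\pd_tw-\pd_x^2w=0\quad\text{in }\G\times(0,\tau),\qquad \mathcal{K}w=0\quad\text{on }\G_T\times(0,\tau),
\end{equation}
where $\tau>0$. The results are of a standard kind (see \cite{vb,mu}); we prove them in order to keep the argument self-contained.

\begin{Definition}
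A classical solution of \eqref{heat} is a function $w\in C(\G\times[0,\tau])$ such that $\pd_tw$, $\pd_xw$, $\pd_x^2w$ are continuous on $(e_j\setminus\{v_0\})\times(0,\tau)$ for each closed arc $e_j$, and \eqref{heat} holds pointwise. It is regular at $v_0$ if these derivatives are also continuous on $e_0\times(0,\tau)$. Its data are $w(\cdot,0)$ and $w(v_0,\cdot)$. Classical solutions of \eqref{sys} and \eqref{MFG} are defined in the same way.
\end{Definition}

\begin{Lemma}\label{comp}
A classical solution of \eqref{heat} with nonnegative data is nonnegative. Consequently, every classical solution lies between the minimum and the maximum of its data, and it is determined by its data.
\end{Lemma}
\begin{Proof}
Let $\rho\in C(\G)$ be equal to $x(l_j-x)$ on $e_j$. For $\e>0$, the function $z:=w+\e(3t-\rho)$ satisfies
\[
\pd_tz-\pd_x^2z=\e>0,\qquad \mathcal{K}z(v_i,t)=-\e\sum_{j\in Inc_i}l_j<0.
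\]
Fix $\tau'<\tau$, let $(x,t)$ be a minimum point of $z$ on $\G\times[0,\tau']$, and suppose that $t>0$. If $x$ were interior to an arc, we would have $\pd_tz\le0\le\pd_x^2z$ there. If $x$ were a transition vertex, every term of $\mathcal{K}z$ would be nonnegative. Hence $t=0$ or $x=v_0$, so that $z\ge-\e\max\rho$ on $\G\times[0,\tau']$. Letting $\e\to0$ and $\tau'\to\tau$, we get $w\ge0$. The other assertions follow by linearity, since constants are solutions.
\end{Proof}

The next two propositions are proved in the Appendix.

\begin{Proposition}\label{initial}
For every $f\in C_0(\G)$ there is a function $w$ on $\G\times[0,\infty)$, with $w(\cdot,0)=f$ and $w(v_0,\cdot)=0$, which is a classical solution of \eqref{heat} for all $\tau$. It is regular at $v_0$, and $q:=\pd_xw(v_0,\cdot)$ is real analytic on $(0,\infty)$. If $f\ge0$, then $q\ge0$ and $\int_0^\infty q\,dt=\int_\G f\,dx$.
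\end{Proposition}

\begin{Proposition}\label{boundary}
For every $g\in C([0,\tau])$, problem \eqref{heat} has a classical solution with $w(\cdot,0)=g(0)$ and $w(v_0,\cdot)=g$. If $g\in C^1([0,\tau])$, it is regular at $v_0$.
\end{Proposition}

\begin{Theorem}\label{wellposed}
For $m_0\in C_0(\G)$ and $c\in C([0,\Tm])$, system \eqref{sys} has exactly one classical solution $(\phi_c,\psi_c)$, and $\phi_c\ge e^{\min c}$. The function $\psi_c$ is regular at $v_0$, and so is $\phi_c$ if $c\in C^1([0,\Tm])$.
\end{Theorem}
\begin{Proof}
After reversing time, Proposition \ref{boundary} gives $\phi_c$ and Lemma \ref{comp} gives its lower bound. Then $m_0/\phi_c(\cdot,0)\in C_0(\G)$, and Proposition \ref{initial} gives $\psi_c$. Uniqueness follows from Lemma \ref{comp}, applied first to $\phi$ and then to $\psi$.
\end{Proof}

\section{The Mean Field Game result}\label{S4}
The existence of the mean field rests on the following lemma.

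\begin{Lemma}\label{key}
Let $m_0$ be as in \eqref{hyp}, let $c,\tilde c\in C([0,\Tm])$ and let $\delta\ge0$.
\begin{itemize}
\item[(a)] $F_c$ is finite, continuous and strictly increasing on $[0,\Tm]$.
\item[(b)] If $c\le\tilde c+\delta$, then $\phi_c\le e^\delta\phi_{\tilde c}$, $\ \psi_{\tilde c}\le e^\delta\psi_c$ and $q_{\tilde c}\le e^\delta q_c$.
\item[(c)] If $|c-\tilde c|\le\delta$, then $e^{-2\delta}F_c\le F_{\tilde c}\le e^{2\delta}F_c$.
\end{itemize}
\end{Lemma}
\begin{Proof}
($a$). By Proposition \ref{initial}, $q_c$ extends to a nonnegative analytic function on $(0,\infty)$ whose integral is finite and positive. In particular its zeros are isolated, and the claim follows from \eqref{F}.

($b$). The function $e^\delta\phi_{\tilde c}-\phi_c$ is nonnegative at $v_0$ and at time $\Tm$. By Lemma \ref{comp} with time reversed, it is nonnegative everywhere. Therefore
\[
\psi_{\tilde c}(\cdot,0)=\frac{m_0}{\phi_{\tilde c}(\cdot,0)}\le e^\delta\frac{m_0}{\phi_c(\cdot,0)}=e^\delta\psi_c(\cdot,0),
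\]
and Lemma \ref{comp} gives $e^\delta\psi_c-\psi_{\tilde c}\ge0$. Since this difference vanishes at $v_0$, its derivative there, namely $e^\delta q_c-q_{\tilde c}$, is nonnegative.

($c$). By ($b$), $e^{\tilde c}q_{\tilde c}\le e^{2\delta}e^cq_c$. Integrate, and then exchange $c$ and $\tilde c$.
\end{Proof}

\begin{Theorem}\label{main}
Under assumption \eqref{hyp}, the map $\Psi$ has a fixed point in $[t_0,\Tm]$.
\end{Theorem}
\begin{Proof}
Set $G(T):=F_T(T)$. With $\delta:=|c_{T'}-c_T|_\infty$, Lemma \ref{key}-($c$) gives
\[
e^{-2\delta}F_T(T')\le G(T')\le e^{2\delta}F_T(T').
\]
Both bounds tend to $G(T)$ as $T'\to T$, so $G$ is continuous.

Recall that each $F_T$ is strictly increasing. If $G(t_0)\ge\theta$, then $\Psi(t_0)=t_0$. If $G(\Tm)\le\theta$, then $\Psi(\Tm)=\Tm$. Otherwise $G(t_0)<\theta<G(\Tm)$, so $G(T)=\theta$ for some $T\in(t_0,\Tm)$, and $\Psi(T)=F_T^{-1}(\theta)=T$.
\end{Proof}

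Applying Theorems \ref{wellposed} and \ref{main} to the cost $\kappa c_T$, we obtain the equilibrium of the game.

\begin{Corollary}
Assume \eqref{hyp} and let $\kappa\ne0$. For each $T\in[t_0,\Tm]$, system \eqref{MFG} has exactly one classical solution $(u,m)$. For at least one $T$, the quorum rule applied to the distribution $s\mapsto\int_0^s\pd_xm(v_0,t)\,dt$ returns $T$.
\end{Corollary}

\begin{Remark}
Theorems 4.1 and 4.2 of \cite{ccm} assume that $c_T\ge0$ depends continuously on $T$ in $C^{(1+\alpha/2)}([0,\Tm])$, and that the density $m_0$ belongs to $C^{(2+\alpha)}(\G)$ and vanishes at $v_0$. The first also requires $\pd_xm_0(v_0)>0$, and the second $\pd_xm_0(v_0)=\pd_x^2m_0(v_0)=0$. These hypotheses imply \eqref{hyp}, and the map $\Psi$ is the same by the uniqueness in Theorem \ref{wellposed}. Thus Theorem \ref{main} contains both results. It also covers the piecewise linear costs used in the simulations of \cite{ccm}. We neither use nor reprove the auxiliary H\"older and Sobolev bounds of \cite[Section 3]{ccm}.
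\end{Remark}

Lemma \ref{key} also yields uniqueness. The corresponding result in \cite[Proposition 4.1]{ccm} assumes that $c_2$ is absent, and its proof uses the monotonicity of $T\mapsto c_T$. Here $c_2$ may be present.

\begin{Proposition}\label{uniq}
Assume \eqref{hyp}, and let $c_T$ be given by \eqref{cost} with $c_2$ and $c_3$ nondecreasing. Then $\Psi$ has exactly one fixed point.
\end{Proposition}
\begin{Proof}
We first prove that, for every $c\in C([0,\Tm])$,
\begin{equation}\label{mass}
F_c(s)=\int_\G m_0\,dx-\int_\G\phi_c(x,s)\psi_c(x,s)\,dx,\qquad s\in[0,\Tm].
\end{equation}
If $c\in C^1$, integration by parts and the vertex conditions give
\[
\frac{d}{dt}\int_\G\phi_c\psi_c\,dx=\int_\G(\phi_c\,\pd_x^2\psi_c-\psi_c\,\pd_x^2\phi_c)\,dx=-e^cq_c,
\]
whence \eqref{mass}. The general case follows by uniform approximation of $c$, because $\phi_c$, $\psi_c$ and $F_c$ then converge uniformly by Lemma \ref{key}.

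Suppose that $T_1<T_2$ are fixed points. Since $T_1<\Tm$ and $T_2>t_0$, we have $F_{T_1}(T_1)\ge\theta\ge F_{T_2}(T_2)$. The difference $c_{T_2}-c_{T_1}$ is nonnegative on $[0,T_1]$ and nonpositive on $[T_2,\Tm]$. On $[T_1,T_2]$ it equals $c_3(T_2-s)-c_2(s-T_1)$, which is nonincreasing. Hence there is $\sigma\in[T_1,T_2]$ such that $c:=\min\{c_{T_1},c_{T_2}\}$ coincides with $c_{T_1}$ on $[0,\sigma]$ and with $c_{T_2}$ on $[\sigma,\Tm]$.

We apply Lemma \ref{key}-($b$) twice with $\delta=0$. First, $q_{c_{T_1}}\le q_c$, so \eqref{F} gives $F_{T_1}(\sigma)\le F_c(\sigma)$. Second, $\psi_{c_{T_2}}\le\psi_c$, while $\phi_{c_{T_2}}=\phi_c$ for $t\ge\sigma$ by Lemma \ref{comp}; so \eqref{mass} gives $F_c(\sigma)\le F_{T_2}(\sigma)$. Therefore
\[
\theta\le F_{T_1}(T_1)\le F_{T_1}(\sigma)\le F_{T_2}(\sigma)\le F_{T_2}(T_2)\le\theta.
\]
By Lemma \ref{key}-($a$), this forces $T_1=\sigma=T_2$, a contradiction.
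\end{Proof}
Proposition \ref{uniq} applies to the game \eqref{MFG} for every $\kappa>0$. We make no claim about the uniqueness of $T$ for $\kappa<0$.

\section{Appendix}
Both constructions use the eigenfunctions of the network. Let $H$ be the space of the functions in $C_0(\G)$ which are of class $H^1$ on each arc, with norm $|f|_H:=|\pd_xf|_{L^2(\G)}$. Integration along a path from $v_0$ gives $|f|_\infty\le(\sum_jl_j)^{1/2}|f|_H$. Thus $H$ is a Hilbert space, dense in $C_0(\G)$, and densely and compactly embedded in $L^2(\G)$.

The map which sends $f\in L^2(\G)$ to the element of $H$ representing $\zeta\mapsto\int_\G f\zeta\,dx$ is therefore compact, self-adjoint, positive and injective on $L^2(\G)$. A compact self-adjoint operator on a separable Hilbert space has an orthonormal basis of eigenvectors \cite[Theorem 6.11]{b}. We obtain an orthonormal basis $\{\chi_k\}\subset H$ of $L^2(\G)$ and numbers $0<\lambda_1\le\lambda_2\le\cdots$ such that
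\[
\int_\G\pd_x\chi_k\,\pd_x\zeta\,dx=\lambda_k\int_\G\chi_k\,\zeta\,dx\qquad\forall\zeta\in H.
\]
Test functions supported inside an arc give $-\pd_x^2\chi_k=\lambda_k\chi_k$, and the remaining ones then give $\mathcal{K}\chi_k=0$ on $\G_T$.

Set $\hat f_k:=\int_\G f\chi_k\,dx$, and let $X$ be the Hilbert space of those $f\in L^2(\G)$ for which $|f|_X^2:=\sum_k\lambda_k^3|\hat f_k|^2<\infty$. For a finite combination $f$ of the $\chi_k$, orthogonality gives
\[
|\pd_x^nf|_{L^2(\G)}^2=\sum_k\lambda_k^n|\hat f_k|^2\le\lambda_1^{n-3}|f|_X^2,\qquad n=0,1,2,3.
\]
Since $H^3(0,l_j)$ embeds in $C^2([0,l_j])$, convergence in $X$ implies $C^2$ convergence on every closed arc. In particular, every $f\in X$ belongs to $C_0(\G)$ and satisfies $\mathcal{K}f=0$, and its expansion can be differentiated twice term by term.

\begin{Proofc}{Proof of Prop.~\ref{initial}}
Define
\[
w(\cdot,t)=S_tf:=\sum_ke^{-\lambda_kt}\hat f_k\,\chi_k .
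\]
For each $\e>0$, the series converges in (the complexification of) $X$, uniformly for complex $t$ with $\mathrm{Re}\,t\ge\e$. Hence $t\mapsto S_tf$ is analytic from $(0,\infty)$ to $X$. It follows that, for $t>0$, $w$ has the required derivatives on every closed arc, solves \eqref{heat} and vanishes at $v_0$, and that $q$ is analytic.

We check continuity at $t=0$. If $f\in H$, Bessel's inequality in $H$ gives $\sum_k\lambda_k|\hat f_k|^2<\infty$. The series then converges in $H$, hence in $C_0(\G)$, uniformly for $t\ge0$. For a general $f\in C_0(\G)$, take $f^n\in H$ with $f^n\to f$ uniformly. By Lemma \ref{comp}, the functions $S_tf^n$ converge uniformly on $\G\times[0,\infty)$. Their limit is $S_tf$, because $S_t$ is a contraction of $L^2(\G)$.

If $f\ge0$, then $w\ge0=w(v_0,\cdot)$ by Lemma \ref{comp}, so $q\ge0$. The Kirchhoff condition gives
\[
\frac{d}{dt}\int_\G w\,dx=\int_\G\pd_x^2w\,dx=-q(t).
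\]
Since $|S_tf|_{L^2}\le e^{-\lambda_1t}|f|_{L^2}$, integration over $(0,\infty)$ yields $\int_0^\infty q\,dt=\int_\G f\,dx$.
\end{Proofc}

\begin{Proofc}{Proof of Prop.~\ref{boundary}}
Subtracting a constant, we may assume that $g(0)=0$, and we set $g=0$ on $(-\infty,0)$. For $x>0$ and $0\le t\le\tau$, consider the usual solution on the half-line (see \cite{ca}),
\[
h(x,t):=\int_0^t\frac{x\,e^{-x^2/(4(t-r))}}{\sqrt{4\pi(t-r)^3}}\,g(r)\,dr
=\frac{2}{\sqrt\pi}\int_0^\infty e^{-\xi^2}g\Big(t-\frac{x^2}{4\xi^2}\Big)\,d\xi .
\]
The kernel in the first integral, extended by zero for $t\le r$, is a smooth solution of the heat equation for $x>0$; hence so is $h$. The second integral shows that $h$ is continuous up to $x=0$, with $h(0,\cdot)=g$ and $h(\cdot,0)=0$. If $g\in C^1([0,\tau])$, then $\pd_th$ is given by the second integral with $g'$ in place of $g$. In that case $\pd_th=\pd_x^2h$, and therefore also $\pd_xh$, are continuous up to $x=0$ for $t>0$.

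Take $\eta\in C^\infty([0,l_0])$ equal to $1$ near $0$ and to $0$ near $l_0$. Regard $\eta h$ as a function on $\G\times[0,\tau]$ which vanishes outside $e_0$. It has the required data and satisfies the Kirchhoff condition. The error
\[
b:=(\pd_t-\pd_x^2)(\eta h)=-2\eta'\pd_xh-\eta''h
\]
is smooth and vanishes for $x$ outside a fixed compact subset of the interior of $e_0$. Integration by parts shows that $\lambda_k^2\hat b_k$ are the coefficients of $\pd_x^4b$, so $b\in C([0,\tau];X)$. Since $S_t$ is a strongly continuous contraction semigroup on $X$, the function
\[
z(\cdot,t):=\int_0^tS_{t-r}\,b(\cdot,r)\,dr
\]
also belongs to $C([0,\tau];X)$. Its coefficients satisfy $\hat z_k'=-\lambda_k\hat z_k+\hat b_k$ and $\hat z_k(0)=0$, which means that $z(\cdot,t)=\int_0^t(\pd_x^2z+b)(\cdot,r)\,dr$. Thus $\pd_tz-\pd_x^2z=b$, with continuous derivatives on every closed arc. Moreover $z$ has zero data and $\mathcal{K}z=0$. Hence $w:=\eta h-z$ is the required solution.
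\end{Proofc}

\end{document}
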